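\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Inheritance Properties of Hankel Tensors:\\ A Proof by a Single Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Qi and Wei proved that the H-eigenvalues of a Hankel tensor of any order are all nonnegative, positive, non-positive or negative whenever the eigenvalues of its associated Hankel matrix are. Their proof of this second inheritance property rests on an augmented Vandermonde decomposition. We give a proof of a few lines that uses only the multiplication of polynomials. One linear combination of the eigenvalue equations shows that every H-eigenvalue is a positive multiple of a Rayleigh quotient of the matrix. We recover their eigenvalue bounds with the same constants, and obtain bounds for an indefinite matrix, a case they left open. An example of order three shows that their conjectured third inheritance property is false.
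\end{abstract}

\section{Introduction}

Hankel matrices are the basic objects of the classical moment problem \cite{CF91}, and their higher-order analogues are used in signal processing, for instance to fit sums of exponentials \cite{Papy05}. One vector of data generates Hankel arrays of several orders, so it is natural to ask which positivity properties pass from one order to another.

Let $m,n\ge 2$. All tensors are real, and indices start at $0$. The \emph{Hankel tensor} $\ten{H}$ of order $m$ and dimension $n$ with \emph{generating vector} ${\bf h}=[h_0,\dots,h_{m(n-1)}]^\top$ has the entries $h_{i_1+\dots+i_m}$, where $0\le i_1,\dots,i_m\le n-1$. For ${\bf x}\in\R^n$, put
$$
(\ten{H}{\bf x}^{m-1})_i=\sum_{i_2,\dots,i_m=0}^{n-1}h_{i+i_2+\dots+i_m}x_{i_2}\cdots x_{i_m},
\qquad
\ten{H}{\bf x}^m={\bf x}^\top(\ten{H}{\bf x}^{m-1}).
$$
Following \cite{Qi05}, a real number $\lambda$ is an \emph{H-eigenvalue}, with \emph{H-eigenvector} ${\bf x}\in\R^n\setminus\{{\bf 0}\}$, if
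\begin{equation}\label{eq_eig}
(\ten{H}{\bf x}^{m-1})_i=\lambda x_i^{m-1},\qquad i=0,1,\dots,n-1.
\end{equation}
A tensor of even order is called (semi-)definite, or \emph{SOS}, when the form $\ten{H}{\bf x}^m$ is (semi-)definite, or a sum of squares of polynomials. The least number of squares needed is the \emph{SOS rank}.

If $m(n-1)=2d$, then ${\bf h}$ also generates the \emph{associated Hankel matrix} $H=(h_{i+j})_{i,j=0}^d$, and $\ten{H}$ is a \emph{strong Hankel tensor} when $H$ is positive semi-definite. This is the setting of \cite{DQW}, and we assume it whenever $H$ appears, unless we say otherwise. For odd $m(n-1)$, Qi \cite{Qi15} defines $H$ after appending one number to ${\bf h}$. We treat that convention too.

Qi \cite{Qi15} showed that strong Hankel tensors of even order have no negative H-eigenvalues, and asked whether this persists in odd order \cite[Question 10]{Qi15}. Ding, Qi and Wei \cite{DQW} then established two inheritance properties. The first, which passes from an even order to its multiples, is an immediate consequence of a convolution formula. The second answers Qi's question and accounts for most of the work in \cite{DQW}: if the eigenvalues of $H$ all have one sign, weakly or strictly, then so do the H-eigenvalues of $\ten{H}$. Its proof starts from the confluent Vandermonde factorization of \cite{Boley97}, which uses the Jordan form of a companion matrix. A real version of that factorization, a rank reduction lemma and an induction on principal submatrices lead to an augmented Vandermonde decomposition of $\ten{H}$. A case analysis of the eigenvector finishes the argument. The decomposition has other proofs (see \cite{CF91,QS26}), but we know of no earlier proof of the second inheritance property that avoids it.

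The purpose of this paper is to give such a proof. The idea is that, for odd $m$, all the numbers $x_i^{m-1}$ in \eqref{eq_eig} are nonnegative. Hence any combination of the equations with positive weights detects the sign of $\lambda$. If the weights are $1,2,3,\dots,3,2,1$, the coefficients of $(1+t+\dots+t^{(n-1)/2})^2$, then the left-hand side becomes ${\bf z}^\top H{\bf z}$ for an explicit vector ${\bf z}\neq{\bf 0}$. All four sign statements follow at once. No decomposition, representing measure or limit is used, and singular matrices need no separate treatment.

Three earlier arguments are close to ours. The product formula below is the convolution formula of \cite{DQW}, written with the Riesz functional of moment theory. In a study of Z-eigenvectors, Qi \cite[Proposition 6]{Qi15} used an integral representation to observe that every second component of $\ten{H}{\bf x}^{m-1}$ is nonnegative for a strong Hankel tensor of odd order. Qi and Cui \cite[Theorem 3.3]{QC25} exclude negative H-eigenvalues when \emph{all} components are nonnegative, a hypothesis that strong Hankel tensors need not satisfy. Our contribution is the weighting by a square with positive coefficients.

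Section 2 sets up the product formula and recalls how it yields the first inheritance property. Section 3 contains the new proof of the second inheritance property, which depends only on Section 2.1, followed by the eigenvalue bounds. Section 4 gives examples, and Section 5 disproves the third inheritance property conjectured in \cite{DQW}.

\section{The First Inheritance Property}

The results of this section are due to \cite{DQW}. We include their short proofs so that both inheritance properties are proved here in full.

\subsection{A Product Formula}

To a vector ${\bf u}$ we attach the polynomial $p_{\bf u}(t)=\sum_i u_it^i$. Convolution is defined by $p_{{\bf u}\ast{\bf v}}=p_{\bf u}p_{\bf v}$, and ${\bf u}^{\ast q}$ is the coefficient vector of $p_{\bf u}^q$. A convolution of nonzero vectors is therefore nonzero.

Let $L$ be the linear functional on polynomials of degree at most $m(n-1)$ given by $L(t^k)=h_k$. Expanding the products gives
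\begin{equation}\label{eq_prod}
L\big(p_{\bf w}\,p_{\bf x}^{m-1}\big)={\bf w}^\top(\ten{H}{\bf x}^{m-1}),
\qquad
L(p_{\bf u}\,p_{\bf v})={\bf u}^\top H{\bf v}
\end{equation}
for all ${\bf w},{\bf x}\in\R^n$ and ${\bf u},{\bf v}\in\R^{d+1}$.

\subsection{From an Even Order to Its Multiples}

Let $m$ be even and $n-1=q(k-1)$. Then ${\bf h}$ generates a tensor $\ten{H}_m$ of order $m$ and dimension $n$, and a tensor $\ten{H}_{qm}$ of order $qm$ and dimension $k$. Let $c_1$ and $c_2$ be the minimum and maximum of $\|{\bf y}^{\ast q}\|_m^m/\|{\bf y}\|_{qm}^{qm}$ over nonzero ${\bf y}\in\R^k$. They exist and are positive by compactness of the unit sphere. We write $\lambda_{\min}$ and $\lambda_{\max}$ for extremal (H-)eigenvalues.

\begin{theorem}\label{thm_first}
If $\ten{H}_m$ is positive or negative (semi-)definite, then $\ten{H}_{qm}$ has the same property. If $\ten{H}_m$ is SOS of SOS rank $r$, then $\ten{H}_{qm}$ is SOS of SOS rank at most $r$. For any ${\bf h}$, every H-eigenvalue $\mu$ of $\ten{H}_{qm}$ satisfies
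\begin{align*}
c_1\lambda_{\min}(\ten{H}_m)&\le\mu\le c_2\lambda_{\max}(\ten{H}_m) &&\text{if }\mu\ge0,\\
c_2\lambda_{\min}(\ten{H}_m)&\le\mu\le c_1\lambda_{\max}(\ten{H}_m) &&\text{if }\mu\le0.
\end{align*}
\end{theorem}

\begin{proof}
Put ${\bf x}={\bf y}^{\ast q}$. By \eqref{eq_prod}, $\ten{H}_{qm}{\bf y}^{qm}=L(p_{\bf y}^{qm})=\ten{H}_m{\bf x}^m$. The first two claims follow, because ${\bf x}$ depends polynomially on ${\bf y}$ and is nonzero when ${\bf y}$ is. If ${\bf y}$ is an H-eigenvector for $\mu$, then
$$
\mu=\frac{\|{\bf x}\|_m^m}{\|{\bf y}\|_{qm}^{qm}}\cdot\frac{\ten{H}_m{\bf x}^m}{\|{\bf x}\|_m^m}.
$$
The first factor lies in $[c_1,c_2]$. The second has the sign of $\mu$. It lies in $[\lambda_{\min}(\ten{H}_m),\lambda_{\max}(\ten{H}_m)]$, since \eqref{eq_eig} is the Lagrange condition for an extremum of $\ten{H}_m{\bf x}^m$ on $\|{\bf x}\|_m=1$.
\end{proof}

In particular, a factorization $H=\sum_j{\bf u}_j{\bf u}_j^\top$ gives the SOS decomposition $\sum_j({\bf u}_j^\top{\bf y}^{\ast q})^2$ of a strong Hankel tensor of order $2q$.

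\section{The Second Inheritance Property}

We now allow $m$ to be even or odd. We prove the sign statement first and then quantify it.

\subsection{A Single Square}

\begin{theorem}\label{thm_second}
Let $\ten{H}$ be a Hankel tensor with associated Hankel matrix $H$. If all eigenvalues of $H$ are nonnegative (respectively positive, non-positive, negative), then all H-eigenvalues of $\ten{H}$ are nonnegative (respectively positive, non-positive, negative).
\end{theorem}

\begin{proof}
Let $\lambda$ be an H-eigenvalue with H-eigenvector ${\bf x}$. If $m$ is odd, then $n$ is odd because $m(n-1)=2d$, and we put $g=1+t+\dots+t^{(n-1)/2}$. Define ${\bf w}\in\R^n$ and a nonzero ${\bf z}\in\R^{d+1}$ by
$$
(p_{\bf w},\,p_{\bf z})=
\begin{cases}
\big(p_{\bf x},\ p_{\bf x}^{m/2}\big), & m\text{ even},\\[2pt]
\big(g^2,\ g\,p_{\bf x}^{(m-1)/2}\big), & m\text{ odd}.
\end{cases}
$$
Then $p_{\bf w}p_{\bf x}^{m-1}=p_{\bf z}^2$, so \eqref{eq_eig} and \eqref{eq_prod} give
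\begin{equation}\label{eq_key}
\lambda\sum_{i=0}^{n-1}w_ix_i^{m-1}=L\big(p_{\bf w}\,p_{\bf x}^{m-1}\big)=L(p_{\bf z}^2)={\bf z}^\top H{\bf z}.
\end{equation}
The sum on the left is positive. Indeed, for even $m$ it is $\sum_i x_i^m$, and for odd $m$ the exponent $m-1$ is even and all $n$ coefficients $w_i$ of $g^2$ are positive. Hence $\lambda$ has the sign of ${\bf z}^\top H{\bf z}$.
\end{proof}

\begin{corollary}
Every H-eigenvalue of a strong Hankel tensor is nonnegative.
\end{corollary}

\subsection{Bounds for the H-Eigenvalues}

A tensor of odd order may have no H-eigenvalue, so we state the bounds for each H-eigenvalue rather than for the extremal ones. Put $\ell=\lfloor m/2\rfloor$ and
$$
c=\min_{{\bf y}\in\R^n\setminus\{{\bf 0}\}}\frac{\|{\bf y}^{\ast\ell}\|_2^2}{\|{\bf y}\|_{2\ell}^{2\ell}}>0 .
$$
For both parities of $m$, this is the constant of \cite[Section 3.3]{DQW}.

\begin{theorem}\label{thm_bound}
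Let $\lambda$ be an H-eigenvalue of $\ten{H}$. Then $\lambda\ge c\,\lambda_{\min}(H)$ if $H$ is positive semi-definite, and $\lambda\le c\,\lambda_{\max}(H)$ if $H$ is negative semi-definite.
\end{theorem}

\begin{proof}
Let $H$ be positive semi-definite, so that $\lambda\ge0$, and let ${\bf x}$ be an H-eigenvector. By \eqref{eq_eig} and \eqref{eq_prod}, $L(p_{\bf x}^{2\ell})$ equals $\lambda\|{\bf x}\|_{2\ell}^{2\ell}$ for even $m$ and $\lambda x_0^{2\ell}$ for odd $m$. It is also the value of the quadratic form of $H$ at ${\bf x}^{\ast\ell}$, padded with zeros. Therefore
$$
\lambda\|{\bf x}\|_{2\ell}^{2\ell}\ \ge\ L(p_{\bf x}^{2\ell})\ \ge\ \lambda_{\min}(H)\,\|{\bf x}^{\ast\ell}\|_2^2\ \ge\ c\,\lambda_{\min}(H)\,\|{\bf x}\|_{2\ell}^{2\ell}.
$$
For the second claim, replace ${\bf h}$ by $-{\bf h}$.
\end{proof}

Whether such bounds exist when $H$ has eigenvalues of both signs is left open at the end of \cite[Section 3]{DQW}; see also \cite[Question 11]{Qi15}. Theorem \ref{thm_first} already covers even orders. Identity \eqref{eq_key} covers odd orders as well.

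\begin{theorem}\label{thm_indef}
If $\lambda_{\min}(H)\le0\le\lambda_{\max}(H)$, then every H-eigenvalue $\lambda$ of $\ten{H}$ satisfies
$$
n^{m-1}\lambda_{\min}(H)\le\lambda\le n^{m-1}\lambda_{\max}(H).
$$
\end{theorem}

\begin{proof}
Identity \eqref{eq_key} holds for every $H$. With $S=\sum_iw_ix_i^{m-1}>0$, it reads
$$
\lambda=\frac{\|{\bf z}\|_2^2}{S}\cdot\frac{{\bf z}^\top H{\bf z}}{{\bf z}^\top{\bf z}},
$$
so it suffices to show that $\|{\bf z}\|_2^2\le n^{m-1}S$. We use $\|{\bf u}\ast{\bf x}\|_2\le\|{\bf u}\|_2\|{\bf x}\|_1$ and H\"older's inequality. For even $m$, they give $\|{\bf z}\|_2^2\le\|{\bf x}\|_1^m\le n^{m-1}\|{\bf x}\|_m^m=n^{m-1}S$. For odd $m$, every $w_i$ is at least $1$, and they give
\[
\|{\bf z}\|_2^2\le\tfrac{n+1}{2}\,\|{\bf x}\|_1^{m-1}\le n\cdot n^{m-2}\|{\bf x}\|_{m-1}^{m-1}\le n^{m-1}S. \qedhere
\]
\end{proof}

\subsection{Odd Order and Even Dimension}

When $m(n-1)$ is odd, ${\bf h}$ does not fill a square matrix. Following \cite{Qi15}, put $2d=m(n-1)+1$, choose any real number $h_{2d}$, and let $H=(h_{i+j})_{i,j=0}^d$. With $L(t^{2d})=h_{2d}$, both formulas in \eqref{eq_prod} remain valid.

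\begin{proposition}\label{prop_pad}
Theorems \ref{thm_second} and \ref{thm_bound} also hold under this convention.
\end{proposition}

\begin{proof}
Let $H$ be positive semi-definite, and let $\lambda\ne0$ be an H-eigenvalue with H-eigenvector ${\bf x}$. Choose $i$ with $x_i\ne0$, and put $a=\lfloor i/2\rfloor$, $b=\lceil i/2\rceil$ and $f=p_{\bf x}^{\ell}$. The polynomials $t^af$ and $t^bf$ have degree at most $n/2+\ell(n-1)=d$. The Cauchy--Schwarz inequality for $H$ gives
$$
0<(\lambda x_i^{m-1})^2=L(t^af\cdot t^bf)^2\le L\big((t^af)^2\big)\,L\big((t^bf)^2\big)=\lambda\cdot x_{2a}^{m-1}\cdot L\big((t^bf)^2\big).
$$
The last two factors are nonnegative, so $\lambda>0$. Thus no H-eigenvalue is negative. The proof of Theorem \ref{thm_bound} now applies unchanged, and its bound gives $\lambda>0$ when $H$ is positive definite. The remaining cases follow on replacing $\ten{H}$ and $H$ by their negatives.
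\end{proof}

\subsection{The Augmented Vandermonde Decomposition}

Nothing above uses the decomposition theorem of \cite{DQW}. As it is of independent interest, we add a short proof, for which we claim no new idea. The matrix statement is classical \cite{CF91}. The use of common zeros of the kernel follows Blekherman \cite{Ble12}, and the subtraction step is Wedderburn's rank reduction, which also appears in \cite{DQW}.

Define ${\bf v}_n(\xi)=[1,\xi,\dots,\xi^{n-1}]^\top$ for real $\xi$, and ${\bf v}_n(\infty)=[0,\dots,0,1]^\top\in\R^n$. Let ${\bf v}^{\circ m}$ be the tensor with entries $v_{i_1}\cdots v_{i_m}$.

\begin{theorem}
Let $m(n-1)=2d$ and $r={\rm rank}\,H$. Then $\ten{H}$ is a strong Hankel tensor if and only if $\ten{H}=\sum_{k=1}^r\alpha_k{\bf v}_n(\xi_k)^{\circ m}$ with $\alpha_k>0$ and distinct $\xi_k\in\R\cup\{\infty\}$.
\end{theorem}

\begin{proof}
Write ${\bf v}(\xi)={\bf v}_{d+1}(\xi)$. Both ${\bf v}_n(\xi)^{\circ m}$ and ${\bf v}(\xi){\bf v}(\xi)^\top$ are generated by ${\bf v}_{2d+1}(\xi)$. So the decomposition is equivalent to $H=\sum_{k=1}^r\alpha_k{\bf v}(\xi_k){\bf v}(\xi_k)^\top$, which makes $H$ positive semi-definite.

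Conversely, let $H\neq0$ be positive semi-definite. We claim that some ${\bf v}(\xi)$ lies in ${\rm Ran}\,H=({\rm Ker}\,H)^\perp$. Let $s=\sum_jp_{{\bf u}_j}^2$, where the ${\bf u}_j$ form a basis of ${\rm Ker}\,H$, so that $L(s)=0$. If the claim fails, then $s$ is positive on $\R$ and its coefficient of $t^{2d}$ is positive. Hence $\tilde s=s-\varepsilon(1+t^2+\dots+t^{2d})$ is nonnegative on $\R$ for some $\varepsilon>0$. Pairing its roots shows that $\tilde s$ is a sum of two squares of real polynomials of degree at most $d$. Then $0\le L(\tilde s)=-\varepsilon\,{\rm tr}\,H<0$, a contradiction.

So ${\bf v}(\xi)=H{\bf u}$ for some $\xi$ and ${\bf u}$, and $\alpha=1/({\bf u}^\top H{\bf u})$ is positive. The Hankel matrix $H-\alpha{\bf v}(\xi){\bf v}(\xi)^\top$ is positive semi-definite by the Cauchy--Schwarz inequality. Its kernel contains ${\bf u}$ and ${\rm Ker}\,H$, so its rank is $r-1$. Induction on $r$ gives a sum of $r$ terms. Their nodes are distinct, since otherwise ${\rm rank}\,H<r$.
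\end{proof}

\section{Examples}

The first example illustrates \eqref{eq_key}. The other two concern the form of the bounds.

\begin{example}\label{ex_cubic}
For $m=n=3$, identity \eqref{eq_key} is
$$
\lambda\,(x_0^2+2x_1^2+x_2^2)={\bf z}^\top H{\bf z},\qquad {\bf z}=[x_0,\ x_0+x_1,\ x_1+x_2,\ x_2]^\top.
$$
Take ${\bf h}=[1,0,1,0,3,0,-1]^\top$ and ${\bf x}=[1,0,1]^\top$. Then $\ten{H}{\bf x}^2=[6,0,6]^\top$, so $\lambda=6$ is an H-eigenvalue. Here ${\bf z}=[1,1,1,1]^\top$, and both sides equal $12$.
\end{example}

\begin{example}
The arXiv text of \cite{DQW} prints the negative semi-definite bound as $\lambda_{\max}(\ten{H})\ge c\,\lambda_{\max}(H)$. This is a misprint for the inequality in Theorem \ref{thm_bound}. For $m=4$, $n=2$ and ${\bf h}=-[2,0,1,0,2]^\top$, we have $c=1$ and $\lambda_{\max}(H)=-1$, while $\ten{H}{\bf x}^4=-2x_0^4-6x_0^2x_1^2-2x_1^4$ gives $\lambda_{\max}(\ten{H})=-2$.
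\end{example}

\begin{example}
Theorem \ref{thm_indef} does not extend to the convention of Section 3.3, whatever the constant. Take $m=3$, $n=2$ and ${\bf h}=[0,0,0,-1]^\top$, and append $h_4=\gamma$. The tensor has the H-eigenvalue $-1$, with H-eigenvector $[0,1]^\top$. However, $\lambda_{\min}(H)=\frac12\big(\gamma-\sqrt{\gamma^2+4}\big)$ tends to $0$ as $\gamma\to+\infty$.
\end{example}

\section{The Third Inheritance Property}

Ding, Qi and Wei \cite[Section 5]{DQW} conjectured that the absence of negative H-eigenvalues passes from $\ten{H}_m$ to $\ten{H}_{qm}$ for odd $m$ too. In odd order, however, the first equation of \eqref{eq_eig} alone can force $\lambda>0$, and that equation does not involve the last $n-1$ entries of ${\bf h}$. This leads to a counterexample.

\begin{proposition}
Let ${\bf h}=[1,0,1,0,3,0,-1]^\top$. The Hankel tensor $\ten{H}_3$ of order $3$ and dimension $3$ generated by ${\bf h}$ has H-eigenvalues, and all of them are positive. The Hankel tensor $\ten{H}_6$ of order $6$ and dimension $2$ generated by ${\bf h}$ has the H-eigenvalue $-1$.
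\end{proposition}

\begin{proof}
Example \ref{ex_cubic} exhibits an H-eigenvalue of $\ten{H}_3$. For any H-eigenvalue $\lambda$ with H-eigenvector ${\bf x}$,
$$
\lambda x_0^2=(\ten{H}_3{\bf x}^2)_0=(x_0+x_2)^2+x_1^2+2x_2^2>0,
$$
so $\lambda>0$. For ${\bf y}=[0,1]^\top$, we have $\ten{H}_6{\bf y}^5=[h_5,h_6]^\top=[0,-1]^\top=-[y_0^5,y_1^5]^\top$.
\end{proof}

\end{document}
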